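# Asymptotically sharp radii of convergence for interpolatory iterations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\Gamma_n$ be the worst-case radius of convergence of the direct interpolatory iteration of order $n$ at a simple zero, when each step takes the zero of the Taylor polynomial nearest the solution. We consider operators with prescribed bounds on their Taylor coefficients, either entire of growth order $\rho$ and type $\tau$, or analytic in a ball of radius $R$.

In every nonzero real or complex Banach space other than $\mathbb C$, the two classes satisfy $\tau\Gamma_n^\rho=\kappa_\rho n+O(\log n)$, with an explicit $\kappa_\rho$, and $\Gamma_n=R/2+O(n^{-1}\log n)$. This improves the constant of Traub and Woźniakowski and answers their sharpness questions. For one complex equation the radius is larger: $\tau\Gamma_n^\rho\sim\rho n/2$ if $\rho\ge1$, and $\Gamma_n\to R$.

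## 1. INTRODUCTION

We ask how far from a simple zero the direct interpolatory iteration $I_n$ may be started when its order $n$ is large. Traub and Woźniakowski [76] bounded this radius from below. For entire operators of growth order $\rho$ and type $\tau$ they obtained
$$\liminf \tau\Gamma_n^\rho/n\ \ge\ (0.231\ldots)\,2^{-\max(0,\rho-1)},$$
and for operators analytic in a ball of radius $R$ they obtained $\liminf\Gamma_n\ge R/2$. For odd $n$, their real examples show that $R/2$ is sharp, and that the first bound has the right order when $\rho=1$. They left even $n$ and $\rho\ne1$ open.

We determine the following worst-case limits.

| Quantity | Earlier lower bound | Limit, space other than $\mathbb C$ | Limit in $\mathbb C$ |
|---|---|---|---|
| $\tau\Gamma_n^\rho/n$, $\rho=1$ | $0.231\ldots$ | $0.278\ldots$ | $1/2$ |
| $\tau\Gamma_n^\rho/n$, $\rho=2$ | $0.115\ldots$ | $0.154\ldots$ | $1$ |
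| $\tau\Gamma_n^\rho/n$, general $\rho$ | as above | $\kappa_\rho$, see (3.1) | $\rho/2$ if $\rho\ge1$ |
| $\Gamma_n/R$ | $1/2$ | $1/2$ | $1$ |

Thus in $\mathbb C$ the factor $1/2$ disappears, and a constant that decays exponentially in $\rho$ is replaced by one that grows linearly. For $\mathbb C$ and $\rho<1$ we find the order $n^{1/\rho}$ but not the constant. As in the earlier paper, the zero taken at each step is specified by its position relative to the solution. We do not address how to compute it. Our upper bounds hold for every choice of zero.

Traub and Woźniakowski [80] studied an implementation of $I_n$ by Newton steps. Wasilkowski [80, 82] showed that global convergence with linear information is impossible for stationary iterations but possible for nonstationary ones. We know of no later improvement of the two radius bounds for $I_n$.

Section 3 combines the fixed point method of Traub and Woźniakowski with an exact majorant and new examples. Section 4 uses potential theory and contains the main new argument.

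## 2. THE ITERATION $I_n$

Let $F$ be an analytic operator between real or complex Banach spaces, with a simple zero $\alpha$. Replacing $F$ by $F'(\alpha)^{-1}F(\alpha+\cdot)$ only translates the iterates. We may therefore work in one space $X\ne\{0\}$ and assume
$$F(x)=x+\sum_{k\ge2}A_kx^k,\qquad \|A_k\|\le m_k,\qquad \|x\|<R, \tag{2.1}$$
where $A_k$ is symmetric and $k$-linear. Fix $M>0$. We write $\mathcal F$ for the class (2.1) in either of two cases:

(i) $m_k=M(\tau^k/k!)^{1/\rho}$ and $R=\infty$, where $\rho,\tau>0$;

(ii) $m_k=MR^{-k}$ and $0<R<\infty$.

For $n\ge3$ put
$$w(x;y)=\sum_{j=0}^{n-1}\frac1{j!}F^{(j)}(y)(x-y)^j .$$
An *orbit* of $I_n$ is a sequence with $\|x_i\|<R$ and $w(x_{i+1};x_i)=0$. The *nearest-zero rule* takes a zero of least norm.

Define
$$m(t)=\sum_{k\ge2}m_kt^k,\qquad B_n(r)=\frac{r^nm^{(n)}(r)}{n!}=\sum_{k\ge n}\binom kn m_kr^k,$$
and fix $\sigma_0\in(0,R)$ with $m'(\sigma_0)\le1/4$. The next result is a variant of Theorem 2.1 of Traub and Woźniakowski [76].

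**Theorem 2.1.** Let $0<r<R$ and $\sigma=\min(\sigma_0,r/n)$, and suppose $B_n(r)\le\sigma/12$. If $F\in\mathcal F$ and $\|y\|\le r$, then $w(\cdot;y)$ has exactly one zero $x$ with $\|x\|\le\sigma$, and
$$\|x\|\le\frac r{6n}\Big(\frac{\|y\|}r\Big)^n. \tag{2.2}$$
Hence the nearest-zero rule converges, with order at least $n$, whenever $\|x_0\|\le r$.

*Proof.* Taylor's formula for $F$ and $F'$ gives $\|w(0;y)\|\le B_n(r)(\|y\|/r)^n$ and, for $\|x\|\le\sigma$,
$$\|w'(x;y)-I\|\le m'(\sigma)+\frac{m^{(n)}(r)(r+\sigma)^{n-1}}{(n-1)!}\le\frac14+\frac{enB_n(r)}r\le\frac12 .$$
So $x\mapsto x-w(x;y)$ is a contraction of the ball $\|x\|\le\sigma$ into itself. Its fixed point has norm at most $2\|w(0;y)\|$. ■

## 3. BALL OF CONVERGENCE IN A BANACH SPACE

**Definition 3.1.** $\Gamma_n(F)$ is the supremum of those $r\le R$ for which every $x_0$ with $\|x_0\|<r$ starts an orbit converging to $0$. We put $\Gamma_n=\inf_{F\in\mathcal F}\Gamma_n(F)$.

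All our lower bounds are achieved by the nearest-zero rule, so the results also hold if that rule is built into the definition. Below, $C$ denotes positive constants independent of $n$ and $F$.

In case (i), let $u\in(0,1)$ be the root of $1+u+\rho\log u=0$, and put
$$\kappa_\rho=u^\rho(1+u)^{1-\rho},\qquad r_n=(\kappa_\rho n/\tau)^{1/\rho}. \tag{3.1}$$
In case (ii), put $u=1$ and $r_n=R/2$.

**Lemma 3.1.** For large $n$ we have $B_n(r_n)\le Cn$. If $|k-(1+u)n|\le1$, then
$$\binom kn m_kr_n^k\ge n^{-C},\qquad m_{k+1}r_n\ge m_k/C .$$

*Proof.* In case (i) let $\lambda=(1+u)n$. Since $u^n=e^{-\lambda/\rho}$, for every $k\ge n$ we have
$$\binom kn m_kr_n^k=M\left[\binom kn\frac{u^{k-n}}{(1+u)^k}\right]\left[\frac{e^{-\lambda}\lambda^k}{k!}\right]^{1/\rho}.$$
The brackets are a binomial and a Poisson probability. The second is at most $2^{-k}$ for $k\ge2e\lambda$. Consequently
$$\sum_k\left[e^{-\lambda}\lambda^k/k!\right]^{1/\rho}\le C(1+\lambda)\qquad\text{for all }\lambda>0, \tag{3.2}$$
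which bounds $B_n(r_n)$. When $|k-\lambda|\le1$, Stirling's formula shows that both brackets are at least $n^{-1/2}/C$.

In case (ii) the terms are $M\binom kn2^{-k}$. Their sum is $2M$, and Stirling's formula applies again. The last inequality is immediate in both cases. ■

**Theorem 3.1.** For every $X$ and all large $n$,
$$\Gamma_n\ge r_n\Big(1-\frac{3\log n}n\Big).$$

*Proof.* Call the right side $r$. Then $B_n(r)\le(r/r_n)^nB_n(r_n)\le Cn^{-2}$, whereas $\sigma\ge1/(Cn)$. Apply Theorem 2.1. ■

**Remark 3.1.** For case (ii), a bound of this form is stated in Remark 3.1 of Traub and Woźniakowski [76]. In case (i) our constant exceeds theirs for every $\rho$. Indeed,
$$\log\kappa_\rho=\min_{0<p<1}\big\{-1-\log p+\rho\,[p\log p+(1-p)\log(1-p)]\big\},$$
and the square bracket lies in $[-\log2,0]$. Hence $\kappa_\rho\ge2^{-\max(0,\rho-1)}\kappa_1$. Here $\kappa_1=0.278\ldots$ is the constant of Szegő [24] that occurs in their exponential example.

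**Theorem 3.2.** Suppose $X$ is real or $\dim X\ge2$. There is a constant $L$ such that, for all large $n$,
$$\Gamma_n\le r_n\Big(1+\frac{L\log n}n\Big).$$
If $\dim X\ge2$, a single $F\in\mathcal F$ satisfies this bound for all large $n$. If $X=\mathbb R$, a single $F$ does so for all large odd $n$.

*Proof.* Call the right side $r$, and take an even $k$ with $|k-(1+u)n|\le1$. For large $n$ we have $k>n$ and $(r/r_n)^k\ge n^{L/2}$. Also $\binom{k-2}j\ge k^{-3}\binom kn$ for $j=n-3,n-2$. Put $\varepsilon=\min(m_k,rm_{k+1})$. If $L$ is large enough, Lemma 3.1 gives
$$\varepsilon\binom{k-2}jr^{k-1}\ge1,\qquad j=n-3,\ n-2. \tag{3.3}$$
We find starting points at which $w$ has no zero. Write $T_dv(x;a)$ for the Taylor polynomial of degree $d$ of $v$ at $a$.

*Dimension at least two.* By Auerbach's lemma and the Hahn–Banach theorem, there are vectors $e_1,e_2$ and functionals $\ell_1,\ell_2$, all of norm one, with $\ell_i(e_j)=\delta_{ij}$. Let
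$$v(z)=\sum_{j\ge2,\ j\text{ even}}m_jz^{j-1},\qquad F(x)=x+\ell_2(x)\,v(\ell_1(x))\,e_2 .$$
Then $F\in\mathcal F$. The function
$$T_{n-2}v(0;a)=(-1)^n\sum_{j\text{ even}}\binom{j-2}{n-2}m_ja^{j-1}$$
is odd in $a$, and by (3.3) its modulus at $a=r$ is at least $1$. It therefore equals $-1$ at some real $a$ with $0<|a|\le r$.

Take $y=ae_1+\eta e_2$ with small $\eta\neq0$. A zero $x$ of $w(\cdot;y)$ must satisfy $\ell_1(x)=0$. For such $x$,
$$\ell_2(w(x;y))=(\ell_2(x)-\eta)\big(1+T_{n-2}v(0;a)\big)+\eta\big(1+T_{n-1}v(0;a)\big)=\eta\,\frac{v^{(n-1)}(a)(-a)^{n-1}}{(n-1)!}.$$
This is nonzero, because all terms of $v^{(n-1)}(a)$ have the same sign. Letting $\eta\to0$ gives $\Gamma_n(F)\le r$.

*The real line.* Let $d$ be the even member of $\{n-2,n-1\}$. Take
$$F(x)=x+\sum_{j\ge2,\ j\text{ even}}m_jx^j\quad(n\text{ odd}),\qquad F(x)=x+\varepsilon x^k\Big(1-\frac{k-d}{k+1}\,\frac xr\Big)\quad(n\text{ even}).$$
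Both functions belong to $\mathcal F$. Both satisfy $T_dF(x;0)\ge x$ and
$$F^{(d+1)}(\xi)\ge\frac{\varepsilon\,k!}{(k-d-1)!}\,\xi^{k-d-1}\Big(1-\frac\xi r\Big),\qquad0\le\xi\le r.$$
For even $n$ equality holds here, so $F^{(n-1)}(r)=0$. Thus, for either parity,
$$w(x;r)=T_dF(x;r)=T_dF(x;0)+\frac1{d!}\int_0^rF^{(d+1)}(\xi)(x-\xi)^d\,d\xi .$$
This is positive for $x\ge0$. For $x<0$ we have $(x-\xi)^d>d|x|\xi^{d-1}$, so (3.3) gives
$$w(x;r)>x+|x|\,\varepsilon\binom{k-2}{d-1}r^{k-1}\ge0 .$$
Hence $w(\cdot;r)$ has no real zero. ■

**Corollary 3.1.** If $X$ is real or $\dim X\ge2$, then $\tau\Gamma_n^\rho=\kappa_\rho n+O(\log n)$ in case (i), and $\Gamma_n=R/2+O(n^{-1}\log n)$ in case (ii). ■

## 4. BALL OF CONVERGENCE IN THE COMPLEX PLANE

Now let $X=\mathbb C$. For $|y|>r_n$, the polynomial $w(\cdot;y)$ need not approximate $F$ near $0$. We show that in a larger disc it nevertheless has a zero of modulus less than $|y|$.

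If this fails, rescaled limits of $n^{-1}\log|F|$, $n^{-1}\log|w|$ and $n^{-1}\log|F-w|$ form a triple of the following kind. Passing to such limits is a familiar device in value distribution theory; see Eremenko and Sodin [92].

For any function $f$, write $\tilde f(z)=f(z)-\log|z-1|$.

**Definition 4.1.** An *obstruction* is a triple $f,g,h$ of subharmonic functions on a domain containing the closed unit disc, with $g\equiv-\infty$ allowed, such that:

(a) each of the three is everywhere at most the maximum of the other two;

(b) $g(z)=\gamma+\int\log|1-\beta z|\,d\mu(\beta)$, where $-\infty\le\gamma<\infty$ and $\mu$ is a probability measure on $|\beta|\le1$;

(c) $\tilde h$ extends subharmonically across $z=1$;

(d) $f(0)\ge0$ and $h(0)\ge0$.

We shall also use the coordinate $s=1/(1-z)$, in which the unit disc is $\operatorname{Re}s>1/2$. For $b>1/2$, let $H$ be the closed disc in the $z$-plane consisting of $z=1$ and the points with $\operatorname{Re}s\ge b$. Let $\pi$ be the continuous map that is the identity on $H$ and the reflection $s\mapsto2b-\bar s$ elsewhere. This folding is the one used in polarization and moving-plane arguments.

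Let $Q$ be continuous on $\Delta=\{|z|\le T\}$, $T>1$, and let $V$ be the greatest subharmonic minorant of $\tilde Q$ on $\Delta$. Put
$$K=\{V=\tilde Q\},\qquad\Omega=\Delta\setminus K.$$
We use the standard facts that $V$ is continuous on $\Delta$, that $\partial\Delta\subset K$, and that $V$ is harmonic in $\Omega$. For continuity see Walsh [68]. The value $\tilde Q(1)=+\infty$ causes no difficulty: by the maximum principle, truncating $\tilde Q$ above $\max_{\partial\Delta}\tilde Q$ leaves $V$ unchanged. In particular, $1\in\Omega$.

**Lemma 4.1.** Let $\rho\ge1$ and $0<c<\rho/2$. One can choose $Q\ge c|z|^\rho/\rho$, $T$ and $b$ so that
$$V(0)<0,\qquad\tilde Q\circ\pi\le\tilde Q\ \text{ on }K,\qquad V\circ\pi\le V\ \text{ on }\Delta. \tag{4.1}$$

*Proof.* Take $Q=c|z|^\rho/\rho+\varepsilon|z|^{3/2}$, with
$$c/\rho+\sqrt2\,\varepsilon<\tfrac12<c+\tfrac32\varepsilon. \tag{4.2}$$
If $\rho>1$, we arrange this with $\varepsilon=0$, increasing $c$ if necessary. If $\rho=1$, a suitable $\varepsilon>0$ exists because $\sqrt2<3/2$.

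For $0<t<1$ let
$$\Phi(\zeta)=\frac\zeta t\Big(\frac{1-t^2}{1-t\zeta}\Big)^{2/\rho},$$
so that $\Phi(0)=0$ and $\Phi(t)=1$. Denote means over $|\zeta|=1$ by $\langle\cdot\rangle$. Parseval's identity gives $\langle|\Phi|^\rho\rangle=t^{-\rho}(1-t^2)$. For $\rho=1$ it also gives $\langle|\Phi|^2\rangle=t^{-2}(1-t^4)$, and then Cauchy–Schwarz gives $\langle|\Phi|^{3/2}\rangle\le\sqrt2\,t^{-3/2}(1-t^2)$. As $t\to1$, therefore,
$$\log t+\langle Q\circ\Phi\rangle\le(1-t)\big(-1+2c/\rho+2\sqrt2\,\varepsilon+o(1)\big).$$
Fix $t$ making the left side negative, and take $T>\max_{|\zeta|\le1}|\Phi|$. The function
$$V\circ\Phi+\log\Big|\frac{(\Phi-1)(1-t\zeta)}{\zeta-t}\Big|$$
is subharmonic, and is at most $Q\circ\Phi$ on the unit circle. Its value at $0$ is $V(0)-\log t$. Hence $V(0)<0$.

Reflection in $\operatorname{Re}s=1/2$ is the map $z\mapsto1/\bar z$. For $|z|=e^x\ge1$,
$$\tilde Q(z)-\tilde Q(1/\bar z)=\frac{2c}\rho\sinh\rho x+2\varepsilon\sinh\frac{3x}2-x\ge(2c+3\varepsilon-1)x. \tag{4.3}$$
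Regard $\tilde Q$ as a function of $s$. It is continuous for $s\ne0$ and smooth for $s\ne0,1$, and $K$ becomes a compact subset of $\mathbb C\setminus\{0\}$. So the quotient
$$\frac{\tilde Q(s)-\tilde Q(2b-\bar s)}{b-\operatorname{Re}s}$$
extends continuously to the compact set $\{(s,b):s\in K,\ \operatorname{Re}s\le b,\ \frac12\le b\le\frac34\}$. It is positive when $b=1/2$, by (4.2), (4.3) and the identity $|z|^2-1=(1-2\operatorname{Re}s)/|s|^2$. It therefore stays positive for some $b>1/2$. This proves the second assertion.

Finally, $V\circ\pi-V$ is continuous, is subharmonic in $\Omega\setminus H$, and vanishes on $H$. On $K$ we have $V\circ\pi\le\tilde Q\circ\pi\le\tilde Q=V$. The maximum principle gives the third assertion. ■

**Lemma 4.2.** If $\rho\ge1$ and $0<c<\rho/2$, there is no obstruction on $\mathbb C$ with $f\le c|z|^\rho/\rho$.

*Proof.* Suppose there is one, and take $Q,V,\pi$ from Lemma 4.1.

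If $\gamma=-\infty$ or $\mu=\delta_1$, then (a) and (c) show that $\tilde f$ is bounded above near $1$. It then extends to a subharmonic minorant of $\tilde Q$. This gives $f(0)\le V(0)<0$, contrary to (d).

Assume, then, that $\gamma$ is finite and $\mu\ne\delta_1$. We have
$$\tilde g=\gamma+\int\log|(1-\beta)s+\beta|\,d\mu(\beta).$$
For $\beta\ne1$, the zero of $(1-\beta)s+\beta$ lies in $\operatorname{Re}s\le1/2$. Hence $\tilde g\circ\pi\ge\tilde g$, and in the open unit disc $\tilde g$ is harmonic with $\partial\tilde g/\partial\operatorname{Re}s>0$. On $H$ we have $|(1-\beta)s+\beta|\ge|s|(1-|z|)\ge(b-\frac12)/|s|$. Dominated convergence gives $\tilde g/\log|s|\to1-\mu(\{1\})>0$ as $z\to1$ in $H$.

On $\Delta$ put
$$\varphi=\tilde f-V,\qquad p=\tilde g-V,\qquad\psi=\tilde h-V,\qquad P=\tilde g\circ\pi-V .$$
These functions have the following properties.

- $\varphi,p,\psi$ satisfy (a) away from $1$.
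- $\psi$ is subharmonic in $\Omega$, $\varphi$ is subharmonic in $\Omega\setminus\{1\}$, and $\varphi\le0$ on $K$.
- $P$ is continuous on $\Delta\setminus\{1\}$ and tends to $P(1):=+\infty$ at $1$.
- $p\le P\le P\circ\pi$, and $p=P$ on $H$.

For $\lambda>0$, let $N_\lambda$ be the component containing $1$ of the relatively open set $\{P>\lambda\}\subset\Delta$. Then $\pi(N_\lambda)\subset N_\lambda$. Call $\lambda$ *good* if $\overline{N_\lambda}\cap K=\emptyset$. All large $\lambda$ are good. Let $\Lambda$ be the infimum of the good levels.

*Step 1: gluing.* Let $\lambda$ be good and $\lambda'>\lambda$. Near $\partial N_\lambda$ we have $p<\lambda'$, so $\max(\varphi,\lambda')=\max(\psi,\lambda')$ there, by (a). Consider the function equal to $\max(\psi,\lambda')$ in $N_\lambda$ and to $\max(\varphi,\lambda')$ elsewhere. It is subharmonic in $\Omega$, upper semicontinuous on $\Delta$, and equal to $\lambda'$ on $K$. It is therefore at most $\lambda'$.

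Thus $\psi\le\lambda$ in $N_\lambda$ and $\varphi\le\lambda$ outside. Evaluating at $0$ and using (d), we get $\Lambda\ge-V(0)>0$. With $N=N_\Lambda=\bigcup_{\lambda>\Lambda}N_\lambda$, it follows that
$$\psi\le\Lambda\text{ in }N,\qquad\varphi\le\Lambda\text{ in }\Delta\setminus N,\qquad\varphi=p\text{ in }(N\cap H)\setminus\{1\}. \tag{4.4}$$
The last statement follows from the first and (a).

*Step 2: a continuum leaving $N$.* The set $Y=\{z\in H\setminus\{1\}:\tilde g>\tilde Q\}$ is relatively open in $H$. It misses $N$, by (4.4) and $f\le Q$. Every point of $\overline N\cap H$ is a limit of points of $\pi(N)=N\cap H$, so $Y$ also misses $\overline N$.

If $z\in K$ and $P(z)>0$, then
$$\tilde g(\pi z)>V(z)=\tilde Q(z)\ge\tilde Q(\pi z),$$
so $\pi z\in Y$. Since $\pi(\overline N)\subset\overline N$, this shows that $\overline N\subset\Omega$.

The nested continua $\overline{N_\lambda}$, $0<\lambda<\Lambda$, all meet $K$. Their intersection is a continuum that contains $1$ and meets $K$, and $P\ge\Lambda$ on it. Let $Z\subset H$ be its image under $\pi$. Then $Z$ is a continuum containing $1$ and a point $z_1\in Y$, and $P\ge\Lambda$ on $Z$.

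*Step 3: a strict inequality.* Let $O$ be the component of $\Delta\setminus\overline N$ containing $z_1$. We claim that $\varphi<\Lambda$ in $O$.

Otherwise (4.4) and the strong maximum principle give $\varphi\equiv\Lambda$ in $O$, since every point with $\varphi=\Lambda$ lies in $\Omega$. Then $\overline O\subset\Omega$ and $\partial O\subset\partial N$. On $\partial N$ we have $\psi\le\max(\varphi,p)\le\Lambda$, so $\psi\le\Lambda$ in $O$. Now (a) gives $p(z_1)\le\Lambda=\varphi(z_1)$. This contradicts $\tilde g(z_1)>\tilde Q(z_1)\ge\tilde f(z_1)$.

*Step 4: the contact point.* Since $Z$ is connected, $Z\cap O$ has a limit point $z_*\notin O$. Necessarily $z_*\in\partial N\cap H$. Thus $p$ is harmonic near $z_*$ and $p(z_*)=\Lambda$. Also $z_*$ is a limit of points of $N\cap H$. Hence $p$ is not constant near $z_*$, and $\varphi(z_*)\ge\Lambda$ by (4.4) and upper semicontinuity.

If $z_*\in\partial H$, then $\partial V/\partial\operatorname{Re}s\le0$ at $z_*$ by (4.1), so $\partial p/\partial\operatorname{Re}s>0$ there. In this case, and also when $z_*$ is interior to $H$ with $\nabla p(z_*)\ne0$, there is a neighbourhood of $z_*$ in which $H\cap\{p>\Lambda\}$ is connected and dense in $H\cap\{p\ge\Lambda\}$. This connected set meets $N$, so it lies in $N$. All points of $Z$ near $z_*$ then lie in $\overline N$, contrary to the choice of $z_*$.

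So $z_*$ is a critical point of $p$ interior to $H$. In a conformal coordinate $\xi$ centred at $z_*$ we have $p=\Lambda+\operatorname{Re}\xi^\nu$, with $\nu\ge2$. Each of the $\nu$ sectors where $p>\Lambda$ either lies in $N$ or misses it. Some such sector $S$ has a point of $Z\cap O$ in its closure, and therefore misses $N$.

Join $S$ to its two neighbouring sectors, where $p<\Lambda$. The resulting open sector $S'$ has angle $3\pi/\nu$. It misses $\overline N$ and meets $O$, so $S'\subset O$. By Step 3, $\Lambda-\varphi$ is positive and superharmonic in $S'$. Map $S'$ to a half-disc by $\xi^{\nu/3}$. Hopf's lemma then gives
$$\varphi\le\Lambda-|\xi|^{\nu/3}/C\quad\text{in }S\text{ near }z_* .$$
On the other hand, (4.4) gives $\varphi\le\Lambda+|\xi|^\nu$ in a full neighbourhood of $z_*$. The mean of $\varphi$ over a small circle about $\xi=0$ is therefore less than $\Lambda\le\varphi(z_*)$. This contradicts subharmonicity. ■

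**Theorem 4.1.** Let $X=\mathbb C$ and $0<\theta<1$. In case (i) assume $\rho\ge1$ and put $t_n=\theta\,(\rho n/(2\tau))^{1/\rho}$. In case (ii) put $t_n=\theta R$. There is $q<1$ such that, for all large $n$, all $F\in\mathcal F$ and all $|y|\le t_n$, the polynomial $w(\cdot;y)$ has a zero of modulus at most $q|y|$.

Consequently the nearest-zero rule converges, with order at least $n$, whenever $|x_0|\le t_n$.

*Proof.* The last assertion follows from the first and (2.2). For $|y|\le r_n/2$, the first follows from (2.2) and the proof of Theorem 3.1.

If the theorem fails, then along a sequence of $n$ there are $F_n\in\mathcal F$, points $y_n$ with $r_n/2\le|y_n|\le t_n$, and numbers $q_n\to1$, such that $W_n$ has no zero in $|z|\le q_n$. Here $W_n$ is the Taylor polynomial of degree $n-1$ at $1$ of
$$G_n(z)=F_n(y_nz)/y_n.$$
We work on $\mathbb C$ in case (i) and on $|z|<1/\theta$ in case (ii). In case (i), (3.2) gives
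$$m(t)\le C(1+\tau t^\rho)e^{\tau t^\rho/\rho}. \tag{4.5}$$
In case (ii) the $G_n$ are locally uniformly bounded. Together with Cauchy's estimates at $1$, these bounds show that the three sequences
$$n^{-1}\log|G_n|,\qquad n^{-1}\log|W_n|,\qquad n^{-1}\log|G_n-W_n|$$
are locally uniformly bounded above.

Any such sequence $v_n$ of subharmonic functions has a subsequence that converges in $L^1_{\rm loc}$ to a subharmonic $v$, or locally uniformly to $v\equiv-\infty$. Along it, $\limsup\sup_Ev_n\le\sup_Ev$ for every compact $E$ (Hörmander [83, Theorem 4.1.9]). Call the three limits $f,g,h$. We check that they form an obstruction.

Property (a) holds almost everywhere by the triangle inequality, and hence everywhere by subharmonicity. For (b), write $W_n=W_n(0)\prod_{j=1}^{n-1}(1-\beta_jz)$ with $|\beta_j|\le1/q_n$. Pass to limits of $n^{-1}\log|W_n(0)|$ and $n^{-1}\sum\delta_{\beta_j}$. Property (c) holds because $G_n-W_n$ vanishes to order at least $n$ at $1$.

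For (d), $G_n'(0)=1$ gives $\max_{|z|\le\delta}|G_n|\ge\delta$ for every small $\delta$. Thus $f(0)\ge0$. If $h(0)<0$, then $G_n-W_n$ is exponentially small on a fixed disc about $0$. Put $\delta_n=\sigma_0/(n|y_n|)$, so that $\delta_n\to0$ and $\delta_n\ge n^{-C}$. On $|z|=\delta_n$ we have $|G_n-z|\le\delta_n/4$. By Rouché's theorem $W_n$ has a zero inside this circle, which is excluded. So $h(0)\ge0$.

In case (i), (4.5) gives $f\le c|z|^\rho/\rho$ with $c=\theta^\rho\rho/2$. This contradicts Lemma 4.2.

In case (ii) we use the classical link between zero-free sections and overconvergence, which underlies the theorem of Jentzsch [18]. A subsequence of $G_n$ converges to a nonconstant function, so $f\equiv0$. By (c), $h<0$ near $1$, and so $g=0$ there by (a). Since $g$ is harmonic in the unit disc, it vanishes throughout that disc. Hence $h\le0$ in the disc. As $h(0)\ge0$, the maximum principle gives $h\equiv0$ there, contradicting $h<0$ near $1$. ■

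We next show that the constant $\rho/2$ cannot be raised. The construction uses the image of a disc under a power map. Such sets are known as one-point quadrature domains for power weights; see Dragnev, Legg and Saff [22].

**Theorem 4.2.** Let $X=\mathbb C$, in case (i). Put $d_\rho=1$ for $\rho\ge1$ and $d_\rho=\sin(\pi\rho/2)$ for $\rho<1$. Let $c>\rho/(2d_\rho^2)$ and $y=(cn/\tau)^{1/\rho}$. For every large $n$ there is $F\in\mathcal F$ for which $w(\cdot;y)$ is a nonzero constant. In particular, $\Gamma_n\le y$.

*Proof.* Choose $\rho/(2d_\rho^2)<c'<c''<c$, and put
$$d=\sqrt{\rho/(2c')}<d_\rho,\qquad Q(z)=c'|z|^\rho/\rho.$$
The map $z=\zeta^{2/\rho}$ is conformal near the disc $|\zeta-1|\le d$. On the image of this disc, where $Q=|\zeta|^2/(2d^2)$, define
$$U=Q+\log t+\tfrac12(1-t^2),\qquad t=|\zeta-1|/d .$$
Put $U=Q$ elsewhere. Then $U\le Q$, the two definitions match to first order along the boundary, and $U-\log|z-1|$ is harmonic inside the image. Thus $U$ is subharmonic. For some $\delta>0$ it equals $Q$ on $|z|\le2\delta$.

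Let $\chi$ be smooth, equal to $1$ on $|z|\le\delta$, and supported in $|z|<2\delta$. For subharmonic $\Psi$, Hörmander [90, Theorem 4.4.2] gives a solution of $\bar\partial\eta=\omega$ with
$$\int|\eta|^2e^{-\Psi}(1+|z|^2)^{-2}\le\int|\omega|^2e^{-\Psi},$$
provided the right side is finite. Take $\Psi=2nU+4\log|z|$ and $\omega=(1+z)\bar\partial\chi$. The right side is then at most $Ce^{-2nQ(\delta)}$.

The function $\eta$ is holomorphic near $0$ and $1$. Integrability forces it to vanish there to orders at least $2$ and $n$, respectively. Hence $G=(1+z)\chi-\eta-1$ is entire, with
$$G(z)=z+\sum_{k\ge2}a_kz^k,\qquad G(z)=-1+O((z-1)^n).$$
Since $G-z=(1+z)(\chi-1)-\eta$ and $U\le Q$,
$$\int|G-z|^2e^{-2nQ}(1+|z|^2)^{-4}\le Ce^{-2nQ(\delta)} .$$

Put $b_k=(k/(cn))^{1/\rho}$. Restrict the integral to $b_k\le|z|\le(c''/c')^{1/\rho}b_k$ and use orthogonality of the monomials. This gives
$$|a_k|\le Ce^{-nQ(\delta)}\,b_k^{-k-1}(1+b_k^2)^2\,e^{c''k/(c\rho)},$$
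with $C$ independent of $k$. Stirling's formula gives $m_ky^k\ge Mb_k^{-k}e^{k/\rho}(ek)^{-1/\rho}$. Since $c''<c$,
$$\sup_{k\ge2}\frac{|a_k|\,y^{1-k}}{m_k}\le Cn^{2/\rho}e^{-nQ(\delta)}\longrightarrow0 .$$
For large $n$, therefore, $F(x)=yG(x/y)$ belongs to $\mathcal F$, and $w(\cdot;y)\equiv-y$. ■

**Corollary 4.1.** Let $X=\mathbb C$. In case (i) with $\rho\ge1$,
$$\Gamma_n=\Big(\frac{\rho n}{2\tau}\Big)^{1/\rho}(1+o(1)).$$
In case (ii), $\Gamma_n\to R$. ■

**Remark 4.1.** Any function holomorphic in a disc of radius $R$ about a simple zero belongs, after normalization, to a class of type (ii) for every smaller radius. Hence $\Gamma_n(F)\to R$ for every such function.

**Remark 4.2.** For $X=\mathbb C$ and $\rho<1$, Theorems 3.1 and 4.2 place all limit points of $\tau\Gamma_n^\rho/n$ between $\kappa_\rho$ and $\rho/(2\sin^2(\pi\rho/2))$. The exact constant in this case remains open.
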